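# Every Finite Monoid Is Universal or Polynomial on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite monoid is *universal* if programs over it, with no limit on their length, compute all Boolean functions. Tesson and Thérien conjectured that over every other monoid all programs can be shortened to polynomial length. We prove an average-case form of this dichotomy for all finite monoids, with circuits in place of short programs. Over a nonuniversal monoid, every program on $n$ variables is evaluated by a circuit of size polynomial in $n/\varepsilon$ that never errs and abstains on at most an $\varepsilon$ fraction of the inputs. The corresponding worst-case statement is false.

It follows that a monoid is nonuniversal exactly when its functions can be learned under the uniform distribution from polynomially many examples, independently of program length and with unrestricted running time. We also show that a monoid is universal if and only if it computes majority on every number of variables.

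## 1 Introduction

Programs over finite monoids were introduced to describe small circuit classes algebraically [Bar89, BT88]. For groups, the effect of removing the bound on program length was soon understood. A nonnilpotent group computes every Boolean function, while a nilpotent group computes only functions of boundedly many polynomials of bounded degree [BST90, PT88].

Tesson and Thérien asked whether monoids split in the same way [TT01, Tes03, TT04]. A monoid has the *Polynomial Length Property* (PLP) if each of its programs is equivalent to one of length polynomial in the number of variables. They proved that monoids in $\mathbf{DA}\star\mathbf{G_p}$ have the PLP and that monoids outside $\mathbf{DA}\star\mathbf{G}\cap\mathbf{M_{nil}}$ are universal. They conjectured that every nonuniversal monoid has the PLP.

Gavaldà and Thérien [GT10] brought the question into learning theory. They showed that $\mathbf{DA}\star\mathbf{G_p}$ accounts for many of the classes known to be learnable without Membership queries, and noted that it was also the largest class known to be nonuniversal. Beyond it lie monoids whose subgroups are nilpotent but which cannot be built from $\mathbf{DA}$ and nilpotent groups. They saw no technique for analyzing these.

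We give an analysis that uses nonuniversality as its only hypothesis. It has three consequences.

**Approximation.** Over a nonuniversal monoid, every program has errorless approximating circuits of size $(n/\varepsilon)^{O(1)}$ under the uniform distribution. The exponent depends only on the monoid.

**Learning.** Under the uniform distribution, the number of examples needed to learn the functions computed over a monoid is either polynomial in $n$ and $1/\varepsilon$, or at least $2^{n-1}$ for constant error.

**Lower bounds.** No nonuniversal monoid computes majority for large $n$, at any length. It cannot even separate the inputs with at most $K$ ones from those with at most $K$ zeros, for a suitable constant $K$.

The proof gives each input a certificate for the value of the program. The inputs satisfying a certificate form a set closed under completing the last vertex of a cube. A Ramsey argument and hypercontractivity show that few certificates cover most inputs. Finally, we prove that every set with this closure property is almost generated by polynomially many of its points, through short derivations.

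The restrictions in these statements matter. Section 6 exhibits a nonuniversal monoid for which the exact and distribution-free versions fail. Our approximations are circuits, and we do not show that they can be programs over the same monoid. The learning bound concerns examples, not time. We characterize universality but do not give a procedure for deciding it.

The closest earlier results are those of Tesson and Thérien and the sharper length bounds for $\mathbf{DA}$ in [GMS22]. Our open sets abstract the narrowing property of nilpotent groups [PT88, GT10]. The certificates follow the induction on $\mathcal J$-classes familiar from factorization forests [Sim90]. Cube completion is a standard theme in higher-order Fourier analysis [HK05]. Small generating sets for relations closed under certain total operations were used for learning in [IMM+10]; our operation is partial, and we obtain only approximate generation. For squares, our construction resembles Angluin's choice of representative prefixes [Ang87].

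## 2 Background

### 2.1 Boolean functions

We write $\mu$ for the uniform measure on $\{0,1\}^n$, and $x_{>i}$ for the word obtained by deleting the first $i$ bits of $x$.

**Definition 1** *A $k$-cube is a map $c:\{0,1\}^k\to\{0,1\}^n$ in which each output coordinate is a constant, a variable, or a negated variable. Its* apex *is $c(0)$, and its* outer vertices *are the points $c(y)$ with $y\ne0$. Vertices may coincide.*

*A set is $k$-closed if it contains the apex of every $k$-cube whose outer vertices it contains. A set is $k$-open if it contains an outer vertex of every $k$-cube whose apex it contains.*

Both properties persist when $k$ increases. Intersections of $k$-closed sets are $k$-closed, and a half-cube $\{x:x_i=b\}$ is $2$-closed. The intersection of a $k$-open set with a half-cube is $(k+1)$-open: set to zero the cube variable, if any, on which $x_i$ depends.

We use three standard facts. The first is the finite unions form of Folkman's theorem [GRS90].

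**Fact 2** *For all $r,m$ there is $K$ such that, for every $r$-coloring of the nonempty subsets of $\{1,\dots,K\}$, there are $m$ disjoint nonempty subsets whose nonempty unions all have the same color.*

The second follows from $K$ applications of the Cauchy–Schwarz inequality.

**Fact 3** *Partition the coordinates into $K$ blocks, possibly empty, and choose $x^0,x^1$ independently and uniformly. Let $c(y)$ agree with $x^{y_j}$ on block $j$. For every set $E$, all vertices of $c$ lie in $E$ with probability at least $\mu(E)^{2^K}$.*

The third is the small-set expansion inequality, a consequence of hypercontractivity [OD14].

**Fact 4** *Let $x$ be uniform. Obtain $x'$ by independently keeping each bit with probability $\rho$ and resampling it otherwise. Then $\Pr[x,x'\in B]\le\mu(B)^{2/(1+\rho)}$ for every set $B$.*

### 2.2 Learning Theory

A class is *polynomially identifiable under the uniform distribution* if some learner, given $n$, $\varepsilon$ and $\mathrm{poly}(n,1/\varepsilon)$ uniform labeled examples, outputs with probability at least $9/10$ a hypothesis of error at most $\varepsilon$. Computation time is unrestricted. The number of examples may not depend on the size of the target's representation.

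### 2.3 Monoids and Programs

All monoids are finite. An instruction $(i,a,b)$ over $M$ emits $a$ if $x_i=0$ and $b$ otherwise. A program $P$ is a sequence of instructions, and $P(x)$ is the product of the emitted elements. For an interval $I$ of instruction positions, $P_I(x)$ is the product over $I$. The class $\mathcal B(M)$ consists of the functions that test whether $P(x)$ belongs to a fixed subset of $M$.

Constants can be inserted into programs using instructions $(i,a,a)$. If $c$ is a $k$-cube, then $P\circ c$ is a program on $k$ variables with the same instruction positions.

Green's relations are defined by
$$u\,\mathcal R\,v\iff uM=vM,\qquad u\,\mathcal L\,v\iff Mu=Mv,\qquad u\,\mathcal J\,v\iff MuM=MvM.$$
In a finite monoid, $uv\,\mathcal J\,u$ implies $uv\,\mathcal R\,u$, and $vu\,\mathcal J\,u$ implies $vu\,\mathcal L\,u$ [Pin86]. We call this *stability*. The *depth* of $u$ is the largest number of strict inclusions in a chain of principal two-sided ideals from $MuM$ to $M$. The elements of depth zero are the units. We fix $\omega\ge1$ such that $u^\omega$ is idempotent for every $u$.

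Names of varieties follow [GT10]. Thus $\mathbf G$, $\mathbf{G_p}$ and $\mathbf{G_{nil}}$ are the groups, $p$-groups and nilpotent groups, and $\mathbf{M_{nil}}$ consists of the monoids whose subgroups are nilpotent. A monoid is in $\mathbf{DA}$ if all its regular elements are idempotent. The symbol $\star$ denotes the variety generated by wreath products.

## 3 The Dichotomy

**Definition 5** *A* spike of arity $k$ *over $M$ is an idempotent $e$ together with a program $Q$ on $k$ variables such that*
$$eQ(y)e=e\quad\text{for all }y\ne0,\qquad eQ(0)e\ne e.$$

Setting variables to zero turns a spike into one of any smaller positive arity.

**Theorem 6** *For a finite monoid $M$, the following are equivalent.*

1. *$M$ is not universal.*
2. *For some $k$, there is no spike of arity $k$ over $M$.*
3. *There is a constant $C$ such that, for every program $P$ over $M$ on $n$ variables and every $0<\varepsilon\le1/2$, some circuit of size at most $(n/\varepsilon)^C$ outputs either $P(x)$ or "?" on each input $x$, and outputs "?" on at most an $\varepsilon$ fraction of the inputs.*
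4. *$\mathcal B(M)$ is polynomially identifiable under the uniform distribution.*
5. *There is a constant $K$ such that every program over $M$ has a value that is attained within Hamming distance less than $K$ of every input.*
6. *For some $n$, majority on $n$ variables is not in $\mathcal B(M)$.*

To see that (1) implies (2), suppose $(e,Q)$ is a spike of arity $n$. For any $f:\{0,1\}^n\to\{0,1\}$, the program
$$e\prod_{a\in f^{-1}(1)}eQ(x\oplus a)e$$
has value $eQ(0)e$ if $f(x)=1$, and $e$ otherwise. So spikes of all arities make $M$ universal.

The main work is to derive (3) and (5) from (2). In the rest of this section and in Section 4, assume that $M$ has no spike of arity $k_0$, where $k_0\ge2$. We use this assumption through two lemmas.

**Lemma 7** *Let $S$ be a program, and suppose $p\,\mathcal R\,s$ and $q\,\mathcal L\,s$. Then $\{x:pS(x)q=s\}$ is $k_0$-closed.*

**Proof.** After composing with a cube, we may assume that $S$ has $k_0$ variables and that $pS(y)q=s$ for all $y\ne0$. Write $p=s\alpha$ and $q=\beta s$. Fix any $y_1\neq0$ and put $z=\alpha S(y_1)\beta$. Then $szs=s$. Hence $e=sz$ is idempotent, and
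$$ep=p,\qquad es=s,\qquad qzs=q.$$
The program $Q=pSqz$ has value $e$ at every $y\ne0$. It is not a spike, so $eQ(0)e=e$. Multiplying on the right by $s$ gives $pS(0)q=s$. ∎

**Lemma 8** *Let $S$ be a program on $k_0$ variables with $S(y)=b$ for all $y\ne0$. If $ub\,\mathcal R\,u$, then $uS(0)\,\mathcal R\,u$. If $bu\,\mathcal L\,u$, then $S(0)u\,\mathcal L\,u$.*

**Proof.** Choose $w$ with $ubw=u$, and let $e=(bw)^\omega$. The program $Q=Sw(bw)^{\omega-1}$ has value $e$ at every $y\ne0$, so $eQ(0)e=e$. Since $ue=u$, we obtain $u=uQ(0)e\in uS(0)M$. The second statement is symmetric. ∎

## 4 Covering the Inputs with Few Certificates

### 4.1 Certificates

Fix a program $P$, an interval $I$ and an input $x$, and let $s=P_I(x)$. The *certificate of $x$ on $I$* is a list of conditions on a variable input $x'$. We define it by induction on the depth of $s$.

If $s$ is a unit, the only condition is $P_I(x')=s$. This includes the empty interval.

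Otherwise, let $t$ be the first position at which the prefix of $I$ ending at $t$ has value $\mathcal J$-equivalent to $s$. Let $t'$ be the last position at which the suffix beginning at $t'$ has such a value. All these values are taken on $x$.

- If $t<t'$, write $I$ as $I_1,t,I_2,t',I_3$. Let $p$ be the value of the prefix ending at $t$, and $q$ the value of the suffix beginning at $t'$. The certificate consists of the certificates on $I_1$ and $I_3$, the conditions that instructions $t$ and $t'$ emit the same elements as on $x$, and the condition $pP_{I_2}(x')q=s$.
- If $t\ge t'$, write $I$ as $I_1,t,I_3$. The certificate consists of the certificates on $I_1$ and $I_3$, and the condition that instruction $t$ emits the same element as on $x$.

In both cases, the values on $I_1$ and $I_3$ have smaller depth than $s$, by the choice of $t$ and $t'$. We regard a certificate as the list of positions and monoid elements that specify it. It therefore depends only on the sequence of emitted elements. When no interval is mentioned, $I$ is the whole program.

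**Lemma 9** *The inputs satisfying the certificate of $x$ form a $k_0$-closed set that contains $x$, and $P$ is constant on it.*

**Proof.** By induction on the construction, $x$ satisfies its certificate on $I$, and every input satisfying it has value $s$ on $I$. A condition on one instruction defines a half-cube or the whole space. Every other condition has the form in Lemma 7: for units take $p=q=1$, and otherwise use stability. ∎

### 4.2 A Certificate Shared by an Open Set

A long program can have many certificates, since they mention instruction positions. Nevertheless, one of them is always shared by an open set whose parameter is independent of the program.

**Lemma 10** *For every $k$ there is $K$ with the following property. Let $O$ be $k$-open, $S$ a program over $M$, and $c$ a $K$-cube with apex in $O$. There is a $k_0$-cube with the same apex whose outer vertices are outer vertices of $c$, lie in $O$, and all give the same value of $S$.*

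**Proof.** Identify $y\ne0$ with its support, and color it by $S(c(y))$ and by whether $c(y)\in O$. Fact 2, with $m=\max(k,k_0)$, gives an $m$-cube with the same apex whose outer vertices have one color. Since $O$ is $k$-open, one of them, and hence all of them, lie in $O$. Set the surplus variables to zero. ∎

**Lemma 11** *There is a constant $K$, depending only on $M$, such that for every program the certificate is constant on some nonempty $K$-open set.*

**Proof.** We prove the following by induction on $h$.

**Claim.** For all $h,k$ there is $k'$ such that, if $O$ is nonempty and $k$-open and $P_I$ has depth at most $h$ throughout $O$, then the certificate on $I$ is constant on a nonempty $k'$-open subset of $O$.

The lemma follows by taking $h=|M|$ and $O=\{0,1\}^n$, which is $1$-open.

We shrink $O$ a bounded number of times. Each step leaves it nonempty and open, with a parameter bounded in terms of $h$, $k$ and $M$.

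*Scanning from the left.* Maintain a prefix of $I$ that has a constant value $u$ on $O$. Initially the prefix is empty and $u=1$. Stop if $P_I(x)\,\mathcal R\,u$ for every $x\in O$.

Otherwise, let $\tau$ be the first later position at which, for some $x\in O$, the prefix value leaves the $\mathcal R$-class of $u$. Let $S$ be the part of the program after the maintained prefix, up to and including $\tau$. Put
$$O'=\{x\in O:\ uS(x)\text{ is not }\mathcal R\text{-equivalent to }u\}.$$
This nonempty set is open. Indeed, apply Lemma 10 to a sufficiently large cube with apex in $O'$, and let $b$ be the value of $S$ on the resulting outer vertices. If $ub\,\mathcal R\,u$, then Lemma 8 would put the apex outside $O'$. So those vertices belong to $O'$.

Replace $O$ by $O'$. On this set, the prefix ending just before $\tau$ takes values in the $\mathcal R$-class of $u$. By stability their depth is less than $h$. Apply the induction hypothesis to make the certificate of this prefix constant. Then intersect with a half-cube that meets $O$, so as to fix the variable read at $\tau$.

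The prefix ending at $\tau$ now has a constant value, of greater depth than $u$. Make it the maintained prefix and repeat. There are fewer than $|M|$ rounds, and none if $h=0$.

If no round takes place, all values of $P_I$ on $O$ are units. Otherwise the last $\tau$ is the position $t$ of Section 4.1 for every $x\in O$. The certificate before $t$ and the element emitted at $t$ are constant.

*Scanning from the right.* If the values are not units, the symmetric procedure makes $t'$, the element emitted there, and the certificate after $t'$ constant.

*Finishing.* If $t\ge t'$, the interval after $t$ takes values of depth less than $h$. One more application of the induction hypothesis completes the proof.

If $t<t'$, the elements $p,q$ and the interval $I_2$ are already constant, and it remains to fix $s$. The case of units is the same with $p=q=1$ and $I_2=I$. Choose a value $s$ attained on $O$, and let
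$$O'=\{x\in O:pP_{I_2}(x)q=s\}.$$
Apply Lemma 10, with $S=P_{I_2}$, to a sufficiently large cube with apex in $O'$. The resulting outer vertices lie in $O$, and $pP_{I_2}q$ has a common value $s'$ on them. This value satisfies $p\,\mathcal R\,s'$ and $q\,\mathcal L\,s'$. By Lemma 7 the apex also has value $s'$, so $s'=s$. Thus $O'$ is open, and the certificate is constant on it. ∎

### 4.3 Most Inputs Have Frequent Certificates

**Lemma 12** *There is a constant $C_1$, depending only on $M$, such that for every program and every $0<\varepsilon\le1/2$, some set of at most $\varepsilon^{-C_1}$ certificates contains the certificates of all but an $\varepsilon$ fraction of the inputs.*

**Proof.** Let $K$ be as in Lemma 11. A nonempty $K$-open subset of $\{0,1\}^K$ has at least two points. Applying that lemma to $P\circ c$, we see that for every $K$-cube $c$ there are $y\ne y'$ such that $c(y)$ and $c(y')$ have the same certificate.

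Partition the inputs according to their certificates. Let $E$ be the union of the classes of measure less than $\delta$. Assign each coordinate independently to one of $K$ blocks, uniformly, and form the random cube $c$ of Fact 3. With probability at least $\mu(E)^{2^K}$ it lies in $E$. In that event, two of its vertices lie in the same class of measure less than $\delta$.

For fixed $y,y'$ at distance $d\ge1$, the pair $(c(y),c(y'))$ has the distribution of Fact 4 with $\rho=1-d/K$. Since $2/(1+\rho)\ge1+1/(2K)$, the probability that both points lie in the same such class is at most
$$\sum_{\mu(B)<\delta}\mu(B)^{1+1/(2K)}\le\delta^{1/(2K)}.$$
A union bound over $y,y'$ gives
$$\mu(E)^{2^K}\le4^K\delta^{1/(2K)}.$$
Take $\delta=(4^{-K}\varepsilon^{2^K})^{2K}$. Then $\mu(E)\le\varepsilon$, and at most $1/\delta$ classes lie outside $E$. ∎

## 5 Small Circuits for Closed Sets

A certificate has boundedly many conditions, but checking one of them may require running an arbitrarily long program. We now replace these checks by cube completion. The results of Sections 5.1 and 5.2 do not involve monoids.

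### 5.1 Generating a Set from Few Points

Let $W$ be a set of binary words of length at most $n$, containing the empty word. The *$W$-hybrids* of $x\in\{0,1\}^n$ are the points $w\,x_{>|w|}$ with $w\in W$.

A *derivation in $A$* is a sequence of points of $A$, each of which is either a word of length $n$ in $W$, or the apex of a $k$-cube whose outer vertices occur earlier. Call $x$ *$(W,k)$-derivable in $A$* if it occurs in a derivation that uses only $W$-hybrids of $x$.

The induction requires one set $W$ to serve exponentially many sets at once.

**Theorem 13** *For each $k\ge1$ there is a polynomial $p_k$ with the following property. Let $\mathcal A$ be a family of at most $2^m$ subsets of $\{0,1\}^n$, and let $0<\delta<1$. There is a set $W$ of at most $p_k(n+m+1/\delta)$ words such that, for every $A\in\mathcal A$, all but $\delta2^n$ points of $A$ are $(W,k)$-derivable in $A$.*

**Proof.** For $n=0$ the empty word suffices, so assume $n\geq1$. We use the following consequence of random sampling: any $2^\ell$ sets of measure at least $\gamma$ are all met by some set of $\lceil(\ell+1)/\gamma\rceil$ points.

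For $k=1$, any two points form a cube. Let $W$ consist of the empty word and a set meeting every $A\in\mathcal A$ of measure greater than $\delta$.

Now let $k>1$, and put $\gamma=\delta^2/(2n^2)$. For every $A\in\mathcal A$ we construct a chain
$$A=G_n\supseteq G_{n-1}\supseteq\dots\supseteq G_0,$$
together with sets of words $U_i$ and $W_i$ common to the whole family.

Suppose that the sets $G_i$ have been constructed, with $i\geq1$. For prefixes $u,u'$ of length $i$, define
$$G_i(u,u')=\{v\in\{0,1\}^{n-i}:uv\in G_i\text{ and }u'v\in G_i\}.$$
As $A,u,u'$ vary, there are at most $2^{m+2n}$ such sets. Apply the theorem for $k-1$ to all of them, with error $\gamma$, and call the resulting set of words $W_i$.

Call $(u,u',v)$ *good* if $v$ is $(W_i,k-1)$-derivable in $G_i(u,u')$. Define
$$G_{i-1}=\{uv\in G_i:\ \Pr_{u'}[(u,u',v)\text{ is good}]\ge\gamma\}.$$
Choose $U_i\subseteq\{0,1\}^i$, of size at most $\lceil(m+n+1)/\gamma\rceil$, that supplies a good $u'$ for every point of every $G_{i-1}$.

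**Claim a.** $\mu(G_i\setminus G_{i-1})\le\delta/n$.

Let $E=G_i\setminus G_{i-1}$. For uniform $u,u',v$, both $uv$ and $u'v$ lie in $E$ with probability at least $\mu(E)^2$. Among these triples, those that are not good have measure at most $\gamma$, by the choice of $W_i$. Those that are good have measure at most $\gamma$, because $uv\notin G_{i-1}$. Hence $\mu(E)^2\le2\gamma$, which proves the claim.

Let $V$ consist of the empty word and all words $u'w'$ with $u'\in U_i$ and $w'\in W_i$, for $1\le i\le n$. Set
$$W=V\cup\{wbw':\ w\in V,\ |w|<n,\ b\in\{0,1\},\ w'\in W_{|w|+1}\}.$$
These sets have size polynomial in $n+m+1/\delta$.

**Claim b.** Let $x\in\{0,1\}^n$, and let $w\in V$ have length $j$. If $w\,x_{>j}\in G_j$, then this point occurs in a derivation in $A$ that uses only $W$-hybrids of $x$.

We use downward induction on $j$. If $j=n$, the point belongs to $W\cap A$. Otherwise put
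$$i=j+1,\qquad u=wx_i,\qquad v=x_{>i}.$$
Choose $u'\in U_i$ such that $(u,u',v)$ is good. Take a derivation of $v$ in $G_i(u,u')$ that uses $(k-1)$-cubes and $W_i$-hybrids of $v$. Each of its points has the form
$$v'=w'x_{>i+|w'|},\qquad w'\in W_i.$$

First consider the points $u'v'$. Each lies in $G_i\subseteq G_{i+|w'|}$, and its prefix $u'w'\in V$ has length greater than $j$. By induction, all these points can be derived.

Next derive the points $uv'$, in the order of the derivation of $v$. They lie in $A$, and they are $W$-hybrids of $x$ because $wx_iw'\in W$. If $v'$ is a word of length $n-i$ in $W_i$, then $uv'\in W$.

Otherwise, $v'$ is the apex of a $(k-1)$-cube $c'$ whose outer vertices occur earlier. Define a $k$-cube by
$$c(0,y)=u\,c'(y),\qquad c(1,y)=u'c'(y).$$
Its apex is $uv'$, and all its outer vertices have already been derived. We eventually reach $uv=w\,x_{>j}$, which proves Claim b.

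Taking $w$ empty shows that every point of $G_0$ is $(W,k)$-derivable in $A$. By Claim a, $\mu(A\setminus G_0)\le\delta$. ∎

### 5.2 Interpretation in Circuit Terms

**Corollary 14** *Fix $k$. For every $k$-closed $A\subseteq\{0,1\}^n$ and every $0<\delta\le1/2$, some circuit of size $\mathrm{poly}(n/\delta)$ accepts only points of $A$, and accepts all but $\delta2^n$ of them.*

**Proof.** Apply Theorem 13 to $\{A\}$. Hard-wire $W$ and the set $W\cap A$.

On input $x$, list its $W$-hybrids and mark those in $W\cap A$. Repeatedly mark any listed point that is the apex of a $k$-cube with marked outer vertices. Accept if $x$ is marked.

There are at most $|W|$ rounds, each examining at most $|W|^{2^k}$ tuples. Whether a tuple is a cube is checked one coordinate at a time. The procedure therefore has circuits of polynomial size. It marks only points of $A$, since $A$ is closed, and it accepts every derivable $x$. ∎

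### 5.3 Proof of Theorem 6

We proved that (1) implies (2) in Section 3.

*(2) implies (3).* By Lemma 12, some $L\le(2/\varepsilon)^{C_1}$ certificates cover all but an $\varepsilon/2$ fraction of the inputs. By Lemma 9, each defines a $k_0$-closed set on which $P$ is constant. Apply Corollary 14 to each set with $\delta=\varepsilon/(2L)$. If one of the resulting circuits accepts, output the corresponding value of $P$. Otherwise output "?".

*(3) implies (4).* Every target is within $\varepsilon/2$ of a circuit of size $\mathrm{poly}(n/\varepsilon)$. There are $2^{\mathrm{poly}(n/\varepsilon)}$ such circuits. By Hoeffding's inequality and a union bound, polynomially many examples estimate all their errors to within $\varepsilon/4$ with probability at least $9/10$. Output one with least empirical error.

*(4) implies (1).* If $M$ is universal, choose the target uniformly among all Boolean functions. A learner that sees at most $2^{n-1}$ values has expected error at least $1/4$, even if it chooses the inputs. Identification with $\varepsilon=1/10$ would give expected error at most $1/5$.

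*(2) implies (5).* By Lemmas 9 and 11, $P$ is constant on a nonempty $K$-open set $O$. Given an input $z$, choose $x\in O$ closest to $z$. If they differed in at least $K$ coordinates, flipping $K$ of these would define a cube with apex $x$ whose outer vertices are all closer to $z$. One of them would lie in $O$, a contradiction.

*(5) implies (6).* For $n\ge2K$, majority is $0$ within distance less than $K$ of $0^n$, and $1$ within that distance of $1^n$.

Finally, (6) implies (1) by definition. ∎

## 6 Interpretation in Algebraic Terms

Let $\mathbf N$ be the class of nonuniversal monoids. Programs lift from a divisor of $M$ to $M$, and property (3) passes to direct products. So $\mathbf N$ is a variety.

The following examples locate it among the classes considered in [GT10]. Their proofs are in the Appendix.

**Proposition 15**

1. *Some monoid in $\mathbf N\cap(\mathbf{DA}\star\mathbf{G_{nil}})$ computes a class of functions of VC-dimension at least $\exp(\Omega(\log^2n/\log\log n))$.*
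2. *Some aperiodic monoid in $\mathbf{DA}\star\mathbf G$ is universal.*
3. *Some aperiodic monoid in $\mathbf N$ lies outside $\mathbf{DA}\star\mathbf{G_{nil}}$.*

The first monoid computes too many functions for all of them to have programs or circuits of a fixed polynomial size. Thus the conjecture of Tesson and Thérien fails in its worst-case form, and parts (3) and (4) of Theorem 6 do not extend to arbitrary distributions.

The other two examples show that both sides of the dichotomy occur between the classes studied by Tesson and Thérien. In particular, Theorem 6 covers monoids to which the description of $\mathbf{DA}\star\mathbf{G_{nil}}$ by decision lists in [GT10] does not apply.

## 7 Conclusions and Future Work

A finite monoid that fails to compute even one Boolean function has only polynomial expressive power on average, however long its programs are.

Three questions remain open here. Is the existence of spikes of every arity decidable from the multiplication table? Can the circuits in Theorem 6 be replaced by approximating programs of polynomial length over the same monoid? Is every nonuniversal monoid learnable under the uniform distribution in polynomial time with Membership queries? For the last question, the difficulty is that a query reveals the function value but not the certificate.

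## Appendix: Proof of Proposition 15

All three monoids consist of partial injections, acting on the right. Their idempotents are partial identities. A spike therefore gives a state $s$ that is fixed by $Q(y)$ for every $y\ne0$, but not by $Q(0)$.

The restrictions of the elements of a permutation group $G$ form a quotient of the semidirect product of a semilattice of subsets with $G$. Hence all three monoids are in $\mathbf{DA}\star\mathbf G$, and the first is in $\mathbf{DA}\star\mathbf{G_{nil}}$.

### A.1 Partial translations modulo six

Take all restrictions of translations of $\mathbb Z_6$. Suppose there is a spike of arity $7$, with $s$ as above. On input $0$, the trajectory of $s$ either stops at some instruction or ends at another state.

The sum of the translations preceding that instruction, or the end of the program, is an affine function of $y$ over $\mathbb Z_6$. Take six variables other than the one read by the stopping instruction, if there is one. Some nonempty subset of their coefficients sums to zero. The corresponding $y\ne0$ also fails to fix $s$, a contradiction. So the monoid is nonuniversal.

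Grolmusz [Gro00] constructed a family $\mathcal F$ of $\exp(\Omega(\log^2n/\log\log n))$ subsets of $\{1,\dots,n\}$ such that $|H\cap H'|\equiv0\pmod 6$ if and only if $H=H'$. For $H\in\mathcal F$, consider the program that adds $\sum_{i\in H}x_i$, applies the partial identity on $\mathbb Z_6\setminus\{0\}$, and subtracts the same sum.

On the characteristic vectors of $\mathcal F$, this program fixes state $0$ except at $H$, where it is undefined on that state. Concatenations of these programs therefore shatter $\mathcal F$.

### A.2 Order-preserving maps on three points

Take the monoid generated by
$$a:\ 0\mapsto1,\ 2\mapsto2,\qquad b:\ 0\mapsto0,\ 1\mapsto2,$$
and their inverses. Its elements preserve order, so it is aperiodic. Each generator has a fixed point, and the generators connect the three states.

We construct programs $Q_k$ that send state $0$ to $1$ on input $0$, and fix it on all other inputs. Each instruction emits a generator for one value of its variable and the identity for the other. Start with $Q_1=(1,a,\mathrm{id})$.

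The recursion is that of the Towers of Hanoi. Before each instruction of $Q_k$, insert instructions that act only when $y_{k+1}=1$. They move the common state of those inputs to a fixed point of the next generator. At the end, move that state to $0$ in the same way. Inputs with $y_{k+1}=0$ follow $Q_k$, so the result is $Q_{k+1}$.

With the partial identity on $\{0\}$, these programs are spikes of every arity.

### A.3 A nonuniversal monoid outside $\mathbf{DA}\star\mathbf{G_{nil}}$

Use ten states $i,i'$, for $i\in\mathbb Z_5$. Let $N$ be generated by
$$a_i:\ i\mapsto i',\ \ i+1\mapsto(i+1)',\qquad b_i:\ i\mapsto i',\ \ i+2\mapsto(i+3)',$$
and their inverses. The twenty generators have distinct two-element domains, each entirely primed or entirely unprimed. Thus every element of rank two is a generator or an idempotent, and $N$ is aperiodic.

*$N$ is nonuniversal.* Split instructions into steps that each apply one generator on one half-cube. Follow a state $s$ for as long as its trajectory is defined on every input. We claim that the current state, as a function of the input, has one of two forms:

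- It depends on at most one variable.
- One variable chooses between the two states in the domain of a generator $g$, and another determines whether $g$ has been applied.

A step from the first form gives one of these forms. In the second form, a half-cube of the choosing variable contains a primed and an unprimed state, and a half-cube of an unused variable contains four states. No generator is defined on either set. On a half-cube of the remaining variable, only $g$ or $g^{-1}$ applies, and it restores the first form. This proves the claim.

Consequently, the first failure of the trajectory, or its final state if it never fails, is determined by at most three variables. On four variables, $0$ cannot be the only input on which $s$ is not fixed. So there is no spike of arity four.

*$N$ is outside $\mathbf{DA}\star\mathbf{G_{nil}}$.* Otherwise there are a monoid $T$, a surjective morphism $\varphi:T\to N$, and a morphism $\pi:T\to G$ to a nilpotent group, with $\pi^{-1}(1)\in\mathbf{DA}$.

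For each $d\in\{a_i,b_i\}$ choose a lift $\tilde d$, and put $g_d=\pi(\tilde d)$. If $r$ lifts $d^{-1}$, then $r(\tilde dr)^{|G|-1}$ also lifts $d^{-1}$ and has image $g_d^{-1}$. Paths in the connected graph on the ten states thus receive values in $G$, and reversing a path inverts its value.

Let $G_0$ be generated by the elements $g_dg_{a_0}^{-1}$. It contains the values of all paths between unprimed states. Let $H\le G_0$ consist of the values of the loops at state $0$.

Work in the Abelian group $G_0/H[G_0,G_0]$. Let $\psi(i)$ be the class of a path from $0$ to $i$. Let $\psi'(i)$ be the class of a path from $0$ to $i'$, multiplied on the right by $g_{a_0}^{-1}$. Both are well defined.

If $d$ maps $i$ to $j'$, then the class of $g_dg_{a_0}^{-1}$ is $\psi'(j)-\psi(i)$. The maps $a_i$ show that $\psi'(i)-\psi(i)$ is independent of $i$, and $a_0$ shows that it is zero. Every $a_i$ and $b_i$ maps $i$ to $i'$, so all generators of the quotient vanish. Hence $H[G_0,G_0]=G_0$. Since $G_0$ is nilpotent, this forces $H=G_0$.

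By prefixing a suitable loop, we obtain a path from state $0$ to state $1$ whose value is the identity of $G$. Its label $m\in N$ and the inverse $m^{-1}$ both lie in $\varphi(\pi^{-1}(1))$, which is in $\mathbf{DA}$. But $m$ is regular there and is not idempotent, a contradiction. ∎
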